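# Threshold functions of LTL on random Kripke structures, and a failure of convergence for HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä-Zwakenberg proved a 0-1 law for LTL on random Kripke structures of logarithmic degree, and asked for the threshold functions of individual formulas. We answer this question for that model, with independent labels and about $n^{1-r}$ initial states, where $0<r<1$. Every non-tautology has two critical degrees $m^-\le m^+$. At each constant average degree $m>1$ other than $m^+$ its probability converges, and we express the limit through a rational zeta function. The limit is $1$ below $m^-$, is $0$ above $m^+$, and lies strictly between $0$ and $1$ in between. For uniform labels, the threshold is sharp exactly when the set of counterexamples has equal box and Hausdorff dimension.

We then consider HyperLTL. Let $\varrho_{\min}$ be the probability of the rarest label. For $m>1/\varrho_{\min}$, HyperLTL has a 0-1 law with decidable limits. For every $1<m<1/\varrho_{\min}$ it has no convergence law and its almost sure theory is undecidable, already with one quantifier alternation.

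## 1 Introduction

**Typical systems.** Random models give a precise meaning to the typical input of a model checker. Lopuhaä-Zwakenberg [13] proposed a sparse random Kripke structure $\mathbb K$ for this purpose. At average degree $c\log n$ with $c>1$, that paper shows that an LTL formula has limit probability $1$ if it is a tautology, and $0$ otherwise.

**Thresholds.** At that density all nontrivial specifications behave alike. To tell them apart, one has to know how much nondeterminism each can tolerate. This problem is posed in [13].

**Question.** *At which density does a given LTL formula stop holding, and what does the transition look like?*

**Hyperproperties.** Information-flow requirements compare several runs of a system. They are commonly written in HyperLTL [5], which adds trace quantifiers to LTL.

**Question.** *At which densities does HyperLTL obey a limit law?*

**Existing work.** Limit laws for LTL and CTL are known at constant transition probability [7] and at logarithmic degree [13]. On random graphs of constant degree, first-order logic has a convergence law [14], but it cannot speak about infinite paths. Logics with recursion can lose the limit laws of first-order logic on sparse graphs [17].

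More is known for infinite random trees. Whether such a tree meets a given set of rays is governed by Hausdorff dimension and capacity [10,15]. Almost sure LTL model checking of branching processes reduces to spectral radii [12]. Benjamini and Kesten [3] asked when all infinite words can be read in a randomly labeled graph. Dimension and entropy of $\omega$-languages and LTL formulas are studied in [19,2].

Our upper critical degree is the one that trees suggest. The lower critical degree and the intermediate limits come from cycles, and the failure of convergence comes from finiteness.

**Contributions.** We answer both questions, apart from the boundary degrees excluded below.

**Theorem 1 (Theorems 2, 3 and 4 paraphrased).** *Let $\mathbb K$ have constant degree $m>1$ and initial state probability $n^{-r}$, with $0<r<1$.*

1. *Every LTL non-tautology $\varphi$ has critical degrees $1\le m^-_\varphi\le m^+_\varphi\le1/\varrho_{\min}$. For $m\ne m^+_\varphi$, the probability $\mathbb P(\mathbb K\models\varphi)$ has an explicit limit. This is $1$ below $m^-_\varphi$, in $(0,1)$ between the two degrees, and $0$ above $m^+_\varphi$.*
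2. *If $m>1/\varrho_{\min}$, HyperLTL has a 0-1 law with decidable limits.*
3. *If $m<1/\varrho_{\min}$, the $\exists^*\forall$ fragment of HyperLTL has no convergence law, and it is undecidable whether a sentence has limit probability $0$.*

Part 2 extends to all higher densities, so it contains the LTL 0-1 law of [13] for $0<r<1$. The range in part 3 can be wide, since $1/\varrho_{\min}\ge2^{|A|}$ for a set $A$ of atomic propositions. With six propositions it includes all degrees between $1$ and $64$. For comparison, at least 246 of the 281 benchmark structures examined in [13] have average degree at most 50.

The main text sketches the proofs. Complete proofs are in the appendix.

## 2 Random Kripke structures

Fix a nonempty finite set $A$ and put $\Sigma=2^A$. A *Kripke structure* is a digraph $(V,E)$ in which every state has a successor, with a nonempty set $I$ of initial states and a labeling $\ell\colon V\to\Sigma$. Paths may repeat states. The path $x_0\cdots x_k$ has length $k$ and *reads* $\ell(x_0)\cdots\ell(x_{k-1})$. A *trace* is a word read by an infinite path from $I$.

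**Definition 1 ([13]).** Fix $r\in(0,1)$, and $p_a\in(0,1)$ for $a\in A$. On $V=\{1,\dots,n\}$ make the following choices independently:

1. each ordered pair, loops included, is a transition with probability $p_{\rm t}>0$;
2. each state is initial with probability $n^{-r}$;
3. each state satisfies $a$ with probability $p_a$.

The structure $\mathbb K$ is the outcome, conditioned on being a Kripke structure.

After conditioning, the successor sets, the labels and $I$ are still independent. The expected out-degree is $m_n=np_{\rm t}/(1-(1-p_{\rm t})^n)$. If $p_{\rm t}=\lambda/n$, then
$$m_n\to m=\frac{\lambda}{1-\mathrm e^{-\lambda}}\in(1,\infty),$$
and we say that $\mathbb K$ *has degree $m$*. We will use two elementary facts.

* Any $e$ given transitions are all present with probability at most $(m_n/n)^e$. Equality holds if their sources are distinct.
* Structures with different $p_{\rm t}$ can be coupled so that raising $p_{\rm t}$ only adds transitions. Indeed, the out-degree is stochastically increasing in $p_{\rm t}$, and the successor set is uniform given its size.

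Let $\varrho_S$ be the probability that a state has label $S$, and let $\varrho_{\min}=\min_S\varrho_S$. For a word put $\varrho(S_1\cdots S_k)=\prod_i\varrho_{S_i}$. For $B\subseteq\Sigma^k$ put
$$\varrho(B)=\sum_{w\in B}\varrho(w),\qquad \mu(B)=m^k\varrho(B).$$
Thus $\mu(B)$ is the limiting expected number of paths from a given state that read a word of $B$. We write *a.a.s.* for "with probability tending to $1$".

## 3 Behaviour under LTL

### 3.1 Syntax and semantics

LTL formulas are built from $A$ with Boolean connectives and $\mathsf X,\mathsf F,\mathsf G,\mathsf U$, and have their usual meaning on $\Sigma^\omega$. We write $K\models\varphi$ if every trace of $K$ satisfies $\varphi$. A word that does not satisfy $\varphi$ is *violating*.

Throughout this section $\varphi$ is not a tautology. We fix a complete deterministic parity automaton for its violating words [20]. It has state set $Q$ and initial state $q_0$, and all its states are reachable. Only this automaton is used, so the results hold for all $\omega$-regular properties.

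For $w\in\Sigma^\omega$, let $T(w)\subseteq Q$ be the set of states from which $w$ is accepted. With $u^{-1}T=\{q: q\cdot u\in T\}$, we have $T(uw)=u^{-1}T(w)$.

### 3.2 Two critical degrees

**Definition 2.** Let $\mathrm{Pre}_k$ be the set of length-$k$ prefixes of violating words. For $k\ge1$, let $\mathrm{Per}_k$ be the set of $v\in\Sigma^k$ such that $uv^\omega$ is violating for some $u$, and let $\mathrm{Per}=\bigcup_k\mathrm{Per}_k$. Define
$$\frac1{m^-_\varphi}=\limsup_{k\to\infty}\varrho(\mathrm{Pre}_k)^{1/k},\qquad \frac1{m^+_\varphi}=\limsup_{k\to\infty}\varrho(\mathrm{Per}_k)^{1/k}.$$

A cycle labeled by a word of $\mathrm{Per}$ is harmful only if it can be reached along a suitable prefix. The following tree describes the paths that lead into a state.

**Definition 3.** The *backward tree* of $T\subseteq Q$ is a Galton–Watson tree with Poisson$(m)$ offspring, whose non-root nodes have independent labels of law $\varrho$. The root has *type* $T$. A child with label $S$ of a node of type $T'$ has type $S^{-1}T'$. The tree *survives* if infinitely many nodes have nonempty type. We write $s_T$ for the survival probability.

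By the usual theory [9], $(s_T)$ is the largest solution in $[0,1]$ of the finite system
$$s_\varnothing=0,\qquad s_T=1-\exp\Big(-m\sum_{S\in\Sigma}\varrho_S\,s_{S^{-1}T}\Big).\tag{1}$$

For $v=S_1\cdots S_k$ put $T_i(v)=T(S_i\cdots S_kv^\omega)$. Define
$$\Lambda(m)=\sum_{k\ge1}\frac{m^k}{k}\sum_{v\in\mathrm{Per}_k}\varrho(v)\Big(1-\prod_{i=1}^k\big(1-s_{T_i(v)}\big)\Big).\tag{2}$$
The *zeta function* of $\varphi$ is the following series in commuting variables $x_{S,T}$:
$$Z_\varphi(x)=\exp\Big(\sum_{k\ge1}\frac1k\sum_{v=S_1\cdots S_k\in\mathrm{Per}_k}\ \prod_{i=1}^kx_{S_i,T_i(v)}\Big).$$

**Lemma 1.**

1. *$\Lambda(m)=0$ if and only if $m\le m^-_\varphi$.*
2. *$\Lambda(m)<\infty$ if $m<m^+_\varphi$, and $\Lambda(m)=\infty$ if $m>m^+_\varphi$.*
3. *$1\le m^-_\varphi\le m^+_\varphi\le1/\varrho_{\min}$.*
4. *$Z_\varphi$ is a rational function.*

### 3.3 The convergence law

**Theorem 2.** *Let $\mathbb K$ have degree $m>1$, with $m\ne m^+_\varphi$. Then*
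$$\lim_{n\to\infty}\mathbb P(\mathbb K\models\varphi)=\mathrm e^{-\Lambda(m)}=\begin{cases}\dfrac{Z_\varphi\big((m\varrho_S(1-s_T))_{S,T}\big)}{Z_\varphi\big((m\varrho_S)_{S,T}\big)}&\text{if }m<m^+_\varphi,\\[3mm]0&\text{if }m>m^+_\varphi.\end{cases}$$

*Proof (Sketch).* Up to a small error, a short cycle carries a counterexample exactly when one of its backward trees survives. The number of such cycles is asymptotically Poisson, with mean given by (2). Below $m^+_\varphi$, a first moment bound excludes longer or more complicated loops. ∎

Call $\varphi$ *prefix independent* if $w\models\varphi\Leftrightarrow uw\models\varphi$ for all $u$ and $w$. Fairness conditions are examples. Then every $T_i(v)$ in (2) equals $Q$, and (1) becomes $s_Q=1-\mathrm e^{-ms_Q}$. This gives a simpler formula.

**Corollary 1.** *Let $\varphi$ be prefix independent and $1<m<m^+_\varphi$. Let $m_*\in(0,1)$ solve $m_*\mathrm e^{-m_*}=m\mathrm e^{-m}$. Then*
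$$\lim_{n\to\infty}\mathbb P(\mathbb K\models\varphi)=\frac{\zeta(m_*)}{\zeta(m)},\qquad\text{where }\ \zeta(z)=\exp\sum_{k\ge1}\varrho(\mathrm{Per}_k)\frac{z^k}k.$$

### 3.4 Threshold functions

As in [13], $t(n)$ is a *threshold function* for $\varphi$ if the probability tends to $1$ for $p_{\rm t}\ll t$ and to $0$ for $p_{\rm t}\gg t$. Because of the conditioning in Definition 1, there need not be one.

**Corollary 2.** *If $m^+_\varphi>1$, then $1/n$ is a threshold function for $\varphi$. If $m^+_\varphi=1$, then $\mathbb P(\mathbb K\models\varphi)\to0$ for every choice of $p_{\rm t}$.*

Call the threshold *sharp* if there is an $m_0\ge1$ such that the limit is $1$ for $1<m<m_0$ and $0$ for $m>m_0$. By Theorem 2 and Lemma 1, this happens exactly when $m^-_\varphi=m^+_\varphi$. For uniform labels the condition is geometric. Give two words distance $|\Sigma|^{-k}$ if their longest common prefix has length $k$.

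**Corollary 3.** *Suppose all $p_a=\frac12$. Let $d_{\rm B}$ and $d_{\rm H}$ be the upper box dimension and the Hausdorff dimension of the set of violating words. Then*
$$m^-_\varphi=|\Sigma|^{1-d_{\rm B}},\qquad m^+_\varphi=|\Sigma|^{1-d_{\rm H}}.$$
*Hence the threshold is sharp if and only if $d_{\rm B}=d_{\rm H}$.*

### 3.5 Computing limit behaviour

The languages in Definition 2 are regular, and automata for them can be built from $\varphi$. So $1/m^\pm_\varphi$ are spectral radii of explicit matrices. If the $p_a$ are rational, both degrees are computable algebraic numbers.

*Example 1.* Let $p_a=\frac12$. The formula $\mathsf F(a\wedge\mathsf Xa)$ has a sharp threshold at $\sqrt5-1$. The formula $\mathsf{GF}(a\wedge\mathsf Xa)$ has $m^-=1$ and $m^+=\sqrt5-1$. Between these degrees its limit is
$$\frac{4-2m-m^2}{4-2m_*-m_*^2}.$$

*Example 2.* For $\mathsf G(a\to\mathsf Fb)$, the automaton has two states, recording whether a request is pending. Put $x=p_a(1-p_b)$ and $y=(1-p_a)(1-p_b)$. Let $s>0$ solve $s=1-\exp(-x(m-m_*)-mys)$. For $1<m<1/(x+y)$ the limit is
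$$\frac{1-m(x+y)}{1-m_*(x+y)}\cdot\frac{1-m_*y}{1-m(1-s)y}.$$

## 4 HyperLTL

### 4.1 Syntax and semantics

A HyperLTL sentence has the form $\mathsf Q_1\pi_1\cdots\mathsf Q_j\pi_j.\,\psi$. Each $\mathsf Q_i\in\{\exists,\forall\}$ ranges over the traces of the structure. The body $\psi$ is an LTL formula over atoms $a_{\pi_i}$, evaluated on the chosen traces in lockstep. Model checking HyperLTL on a finite structure is decidable [5].

### 4.2 The 0-1 law

**Theorem 3.** *If $\liminf m_n>1/\varrho_{\min}$, then a.a.s. every word of $\Sigma^\omega$ is a trace of $\mathbb K$. Hence every HyperLTL sentence has limit probability $0$ or $1$, and one can decide which.*

*Proof (Sketch).* Cut words into pieces of length $O(\log\log n)$. Call a state good for a piece if an exploration along that piece ends in $\log^2n$ new states. With overwhelming probability, one of these is good for any given next piece. A union bound over pairs of pieces covers all infinite words. ∎

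The constant is optimal even for LTL. Let $S$ be a rarest label and $m<1/\varrho_{\min}$. By Corollary 1, "infinitely often the label is not $S$" has limit $(1-m\varrho_{\min})/(1-m_*\varrho_{\min})\in(0,1)$.

### 4.3 Failure of convergence

**Theorem 4.** *Let $\mathbb K$ have degree $m$ with $1<m<1/\varrho_{\min}$, and let $0<\eta<1$.*

1. *There is an $\exists^*\forall$ sentence $\Phi$ with $\liminf\mathbb P(\mathbb K\models\Phi)=0$ and $\limsup\mathbb P(\mathbb K\models\Phi)\ge1-\eta$.*
2. *No algorithm separates the $\exists^*\forall$ sentences whose probability tends to $0$ from those whose probability has limit inferior at least $1-\eta$.*

We prove this by letting sentences compute with a number extracted from $\mathbb K$.

A *bounded counter machine* is a deterministic finite program with finitely many counters, initially $0$. It is run with a bound $N$. In each step it tests which counters equal $0$ and which equal $N-1$. Depending on the outcome, it changes its control state and adds $-1$, $0$ or $1$ to each counter. It *accepts $N$* if it reaches its accepting state with the counters staying in $\{0,\dots,N-1\}$.

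**Proposition 1.** *Under the assumptions of Theorem 4, there are $c>0$ and a random variable $N=N(\mathbb K)\in\{0,\dots,n\}\cup\{\infty\}$ with the following properties.*

1. *A.a.s. $N\ge c\log n$, and $\limsup\mathbb P(N=\infty)\le\eta$.*
2. *From a bounded counter machine $\mathcal M$ one can compute an $\exists^*\forall$ sentence $\Phi_{\mathcal M}$ such that a.a.s.*
$$\mathbb K\models\Phi_{\mathcal M}\iff N<\infty\text{ and }\mathcal M\text{ accepts }N.$$

*Proof (Sketch).* Since $m>1$, traces can carry arbitrary data at a low rate. Since $m\varrho_{\min}<1$, a suitable word $b$ can usually be repeated only a finite number $N$ of times. Existential quantifiers certify that marked intervals have length at most $N$, and one universal quantifier certifies length at least $N$. Counters are stored as offsets between these intervals. ∎

Intervals of equal length play a similar role in undecidability proofs for timed automata [1]. Obtaining non-convergence from a slowly growing function, as we do next, follows [6,18].

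*Proof (Theorem 4).* Put $t_0=1$, $t_{i+1}=2^{t_i}$ and $\log^*N=\min\{i:t_i\ge N\}$. A bounded counter machine can compute $t_0,t_1,\dots$ until it detects an imminent overflow. So some $\mathcal M$ accepts $N$ exactly when $\log^*N\bmod6\in\{0,1,2\}$.

If $c\log n\le N\le n$ and $n$ is large, then $\log^*n-2\le\log^*N\le\log^*n$. Along the $n$ with $\log^*n\equiv5\pmod6$, the probability of $\Phi_{\mathcal M}$ therefore tends to $0$. Along those with $\log^*n\equiv2\pmod6$, it is at least $1-\eta-o(1)$. This proves part 1.

For part 2, view an ordinary counter machine as a bounded one. It accepts all large $N$ if it halts, and no $N$ otherwise. Halting is undecidable [16]. ∎

## 5 Conclusion

For $0<r<1$, the transition of every LTL formula that has one takes place at constant degree. Its location is given by two growth rates of the counterexamples, and its shape by their zeta function. The degree $1/\varrho_{\min}$ is the threshold for the 0-1 law as a whole. Below it, one alternation of trace quantifiers is enough to lose both convergence and decidability.

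We have not treated the boundary degrees $m^+_\varphi$ and $1/\varrho_{\min}$, the case $r=0$, or the model with a single initial state. It also remains open whether alternation-free HyperLTL sentences converge outside a finite set of degrees.

## A Proofs

Unless stated otherwise, $\mathbb K$ has fixed degree $m>1$. A.a.s. $|I|=(1+o(1))n^{1-r}$, and $I$ is independent of the transitions and labels.

### A.1 Exploring $\mathbb K$

We reveal $\mathbb K$ gradually, in the manner of [11].

* A state is *touched* once it is chosen as a starting point or lies on a revealed transition.
* To *open $x$ forwards* is to reveal its label and all its successors.
* To *open $y$ backwards* is to reveal its predecessors among the untouched states, together with their labels.
* A state is *out-fresh* if its label is hidden and none of its successors is known. It is *in-fresh* if it has not been opened backwards.

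We abandon an exploration if an opening yields more than $\log n$ states, which has probability $n^{-\omega(1)}$. All our explorations touch at most $n^{3/4}$ states.

Let $x$ be a state not yet opened forwards, and let $(x,y)$ be an unexamined pair. If a successor of $x$ is known, the pair is a transition with conditional probability $p_{\rm t}$. Otherwise some $j\le n^{3/4}$ pairs with source $x$ have been examined without success, and the probability is
$$\frac{p_{\rm t}}{1-(1-p_{\rm t})^{n-j}}=\frac{m+o(1)}n.$$
Different sources remain independent. Hence the following hold up to an error $o(1)$ in total variation, uniformly in the past.

* Opening an out-fresh state forwards gives a label of law $\varrho$ and an independent number of new out-fresh states. This number is Poisson$(\lambda)$ conditioned to be positive, so it has mean $m$.
* Opening an in-fresh state backwards gives Poisson$(m)$ new in-fresh states, with independent labels.

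**Lemma 2.** *Let $B\subseteq\Sigma^k$ and $0<\nu<\mu(B)$. There is $c>0$ such that, starting from $z$ out-fresh states, $O(z)$ openings produce at least $\nu z$ out-fresh states with probability at least $1-\mathrm e^{-cz}-n^{-\omega(1)}$. Each of these ends a path that starts at a given state, reads a word of $B$, and otherwise consists of newly touched states. The same holds for in-fresh states, with paths leading into the given states.*

*Proof.* Treat the given states in turn. Open the tree of each to depth $k$, and score the number of states at depth $k$ whose path reads a word of $B$. Give up, with score $0$, if the tree meets a state touched before or exceeds $D$ states.

In the limiting branching process without the cap, the mean score is $\mu(B)$. For large $D$ and $n$, the scores therefore lie in $[0,D]$ and have conditional mean at least some fixed $\nu'>\nu$. Apply the Azuma–Hoeffding inequality. ∎

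If $\mu(B)>1$, we can iterate Lemma 2 and discard surplus states. The set then grows geometrically to any chosen size between $\log^2n$ and $n^{2/3}$, and keeps that size for up to $\log^2n$ iterations. The total failure probability is $O(\mathrm e^{-cz})+n^{-\omega(1)}$.

**Lemma 3.** *Let $\mu(B)>1$ and let $u,u'$ be words. There are $c,C_0>0$ with the following property. Let $X$ be a set of out-fresh states and $Y$ a set of in-fresh states, each of size at least $z$. Let $C_0\log n\le t\le\log^2n$. Then, with probability $1-O(\mathrm e^{-cz})-n^{-\omega(1)}$, some path from $X$ to $Y$ reads a word of $uB^tu'$.*

*Proof.* Apply Lemma 2 forwards from $X$ along $u$, and backwards from $Y$ along $u'$. Each set shrinks by at most a constant factor. Continue along $B$ on both sides, using $t-1$ blocks in total, so that both sets reach size $\lfloor n^{2/3}\rfloor$.

For the remaining block, fix a word $wS\in B$ with $S\in\Sigma$. Advance the forward set along $w$, and keep the states with label $S$. Except with probability $n^{-\omega(1)}$, this leaves $\Omega(n^{4/3})$ unexamined pairs from the forward set to the backward set. Each is a transition with conditional probability at least $p_{\rm t}$. So all are absent with probability $\mathrm e^{-\Omega(n^{1/3})}$. ∎

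Call a step of a path *closing* if it uses a transition for the first time and ends in a state already visited. Call a language $W$ *thin* if it is closed under factors and $\mu(W\cap\Sigma^k)=O(\beta^k)$ for some $\beta<1$.

**Lemma 4.** *Let $W$ be thin. A.a.s. no path reading a word of $W$ has two closing steps. The probability that such a path has a closing step and visits more than $l$ states is at most $\varepsilon(l)+o(1)$, where $\varepsilon(l)\to0$ as $l\to\infty$.*

*Proof.* Cut the path after its second closing step, if there is one. Suppose it then has $j\in\{1,2\}$ closing steps and visits $v$ states. It uses $v-1+j$ distinct transitions.

A step out of a newly visited state is closing or leads to another new state. So the first visits form at most two stretches of consecutive positions. The labels along each stretch form a word of $W$, apart from the last state of the path.

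The shape of the subgraph is fixed by the length of the first stretch, the point where the path leaves the first cycle, and the targets of the closing steps. This gives $O(v^4)$ shapes. The expected number of these subgraphs is at most
$$O(v^4)\,n^v\Big(\frac{m_n}n\Big)^{v-1+j}\Big(\frac\beta m\Big)^v=O\big(n^{1-j}v^4\beta_1^{\,v}\big)$$
for a fixed $\beta_1<1$. Sum over all $v$ for $j=2$, and over $v>l$ for $j=1$. ∎

### A.2 Proof of Lemma 1

The *profile* of a nonempty word $w$ records, for every $q\in Q$, the state $q\cdot w$ and the largest priority seen on the way. Profiles form a finite semigroup, and $T(w_1w_2\cdots)$ depends only on the profiles of the $w_i$. Since $v\in\mathrm{Per}$ means $T(v^\omega)\neq\varnothing$, the language $\mathrm{Per}$ is regular.

Let $\mathrm{Fac}$ be the set of factors of words of $\mathrm{Per}$. By regularity, each factor can be completed to a word of $\mathrm{Per}$ by adding boundedly many letters. Hence
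$$\limsup_{k\to\infty}\varrho(\mathrm{Fac}\cap\Sigma^k)^{1/k}=1/m^+_\varphi.\tag{3}$$

Call $q\in Q$ *hot* if there are a state $q'$, a word $u'$ and a set $B\subseteq\Sigma^k$ such that
$$\mu(B)>1,\qquad q'\cdot w=q'\ \text{ for all }w\in B,\qquad q'\cdot u'=q.\tag{4}$$
Successors of hot states are hot.

**Claim.** *$s_T>0$ if and only if $T$ contains a hot state.*

Suppose $q\in T$ satisfies (4). With positive probability the backward tree has a node $y$ whose path to the root reads $u'$. The descendants of $y$ whose paths to $y$ read words of $B^*$ form a Galton–Watson process of mean $\mu(B)>1$. Their types all contain $q'$, so $s_T>0$.

Conversely, the nodes of nonempty type form a branching process with finitely many types, in which every individual is childless with positive probability. Such a process can survive only if its mean matrix on some accessible irreducible class has spectral radius above $1$ [9, Ch. II]. So there is a nonempty $T'=u'^{-1}T$ for which $\mu(\{w\in\Sigma^k:w^{-1}T'=T'\})$ is unbounded in $k$.

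By the pigeonhole principle, one of these sets has a subset $B'$ with $\mu(B')>1$ whose words all induce the same map $g\colon Q\to Q$. Since $g(T')\subseteq T'$, some power $g^j$ fixes a state $q'\in T'$. Taking $B=(B')^j$ shows that $q'\cdot u'\in T$ is hot. This proves the claim.

*Part 1.* Call a state *live* if some word is accepted from it. Such a state accepts an ultimately periodic word. By the claim, $\Lambda(m)>0$ if and only if some hot state is live.

Consider the matrix $M(q,q')=m\sum_{S:\,q\cdot S=q'}\varrho_S$ on the live states. A hot live state exists if and only if some diagonal entry of a power of $M$ exceeds $1$. This holds if and only if the spectral radius of $M$ exceeds $1$. Every live state is reached from $q_0$ through live states, and $\mu(\mathrm{Pre}_k)=\sum_qM^k(q_0,q)$. So the spectral radius is $m/m^-_\varphi$.

*Part 2.* Finiteness for $m<m^+_\varphi$ is immediate from (2). If $m>m^+_\varphi$, then $\mu(\mathrm{Per}_k)$ is unbounded. So some $B\subseteq\mathrm{Per}_k$ with $\mu(B)>1$ consists of words of a single profile.

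All $w\in B^\omega$ have the same nonempty set $T(w)=T$, and $v^{-1}T=T$ for $v\in B$. The nodes of the backward tree of $T$ whose paths read words of $B^*$ thus have type $T$. They form a supercritical process, so $s_T>0$. Therefore
$$\Lambda(m)\ge s_T\sum_{j\ge1}\frac{\mu(B)^j}{jk}=\infty.$$

*Part 3.* Both degrees are at least $1$ by definition, and parts 1 and 2 give $m^-_\varphi\le m^+_\varphi$. The language $\mathrm{Per}$ is nonempty and closed under powers, which gives $m^+_\varphi\le1/\varrho_{\min}$.

*Part 4.* A language $\mathcal C$ is *cyclic* if $uv\in\mathcal C\Leftrightarrow vu\in\mathcal C$, and $w\in\mathcal C\Leftrightarrow w^j\in\mathcal C$ for all $j\ge1$. Berstel and Reutenauer [4] proved that $\exp\sum_{w\in\mathcal C}w/|w|$, summed over nonempty words with commuting letters, is rational for every regular cyclic language $\mathcal C$.

Take for $\mathcal C$ the set of words $(S_1,T_1(v))\cdots(S_k,T_k(v))$ with $v=S_1\cdots S_k\in\mathrm{Per}$. It is cyclic by construction. It is regular because $T_1(v)$ is determined by the profile of $v$, and the other sets by the cyclic relations $T_i=S_i^{-1}T_{i+1}$. The resulting series is $Z_\varphi$. ∎

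### A.3 Proof of Theorem 2

Call a simple cycle *bad* if some path from $I$ eventually goes round it forever and reads a violating word. The label of a bad cycle lies in $\mathrm{Per}$.

*Step 1: one cycle.* Condition on a given simple cycle $x_1\cdots x_k$ being present with label $v\in\mathrm{Per}_k$. We show that it is bad with probability tending to $1-\prod_i(1-s_{T_i(v)})$.

Explore backwards from the cycle for a fixed number $j$ of generations, giving $x_i$ the type $T_i(v)$. The result converges in law to the first $j$ generations of $k$ independent backward trees. A.a.s. no touched state is initial, since $r>0$. Also, a.a.s. there are no further transitions between touched states. Consider two events.

* *Event $\mathcal E_j$: generation $j$ has no node of nonempty type.* Then the cycle is a.a.s. not bad. Indeed, follow a witnessing path backwards from its last entry into the cycle. It stays in one of the trees until generation $j$. At each node, the state of the automaton belongs to the type of that node, which contradicts $\mathcal E_j$.
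* *Event $\mathcal F_{j,z}$: some hot state $q$ lies in the types of at least $z$ nodes of generation $j$.* These nodes form an in-fresh set $Y$. Take $q',u',B$ as in (4), and a word $u$ with $q_0\cdot u=q'$. Apply Lemma 3 with $X$ a set of $z$ untouched initial states. With probability $1-O(\mathrm e^{-cz})-o(1)$, it gives a path from $I$ that arrives in $Y$ with the automaton in state $q$. Then the cycle is bad.

In the limiting trees, $\mathbb P(\mathcal E_j)\to\prod_i(1-s_{T_i(v)})$ as $j\to\infty$. It remains to show that $\mathbb P(\mathcal E_j\cup\mathcal F_{j,z})\to1$ for every $z$.

The nodes whose type contains a hot state are closed under taking parents. By the claim in A.2, every other node almost surely has only finitely many descendants of nonempty type. So on survival the former nodes occur in every generation. Each node is childless with probability $\mathrm e^{-m}$, so their number per generation then tends to infinity almost surely. This proves the assertion. Letting $n$, then $j$, then $z$ tend to infinity completes the step.

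*Step 2: short cycles.* The same argument applies to any fixed number of disjoint cycles, and their limiting trees are independent. Let $Y_l$ count the bad cycles of length at most $l$, and let $\Lambda_l$ be the part of (2) with $k\le l$.

The expected number of $k$-cycles with a marked starting point and label $v$ tends to $m^k\varrho(v)$, and each cycle has $k$ starting points. Distinct cycles that are not pairwise disjoint span more transitions than states, so such tuples contribute $O(1/n)$ to any factorial moment. Hence the $i$-th factorial moment of $Y_l$ tends to $\Lambda_l^i$. Thus $Y_l$ is asymptotically Poisson, and
$$\limsup_{n\to\infty}\mathbb P(\mathbb K\models\varphi)\le\inf_l\mathrm e^{-\Lambda_l}=\mathrm e^{-\Lambda(m)}.$$
By Lemma 1, this settles the case $m>m^+_\varphi$.

*Step 3: no other counterexamples.* Let $m<m^+_\varphi$. By (3), $\mathrm{Fac}$ is thin. If $\mathbb K\not\models\varphi$, the product of $\mathbb K$ with the automaton contains an accepting lasso. Its loop projects to a closed path reading a word of $\mathrm{Per}$.

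By Lemma 4, except with probability $\varepsilon(l)+o(1)$, every such closed path has exactly one closing step and at most $l$ states. Its support is then strongly connected with as many transitions as states, so it is a simple cycle. That cycle is bad. Therefore
$$\liminf_{n\to\infty}\mathbb P(\mathbb K\models\varphi)\ge\mathrm e^{-\Lambda_l}-\varepsilon(l).$$
Let $l\to\infty$ to obtain the limit $\mathrm e^{-\Lambda(m)}$. Finally, (2) is the difference of the two convergent series for $\log Z_\varphi$ at the points named in the theorem. ∎

### A.4 Proofs of Corollaries 2 and 3

*Corollary 2.* If $p_{\rm t}\gg1/n$, couple with a fixed degree above $1/\varrho_{\min}$ and apply Theorem 2. Suppose $m^+_\varphi>1$ and $p_{\rm t}\ll1/n$. The coupling gives $\liminf\mathbb P(\mathbb K\models\varphi)\ge\mathrm e^{-\Lambda(m)}$ for each $m\in(1,m^+_\varphi)$. As $m\downarrow1$ we have $s_T\le s_Q\to0$, so $\Lambda(m)\to0$ by dominated convergence.

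Now suppose $m^+_\varphi=1$. Then every word lies in $\mathrm{Fac}$, since avoiding a fixed factor is exponentially unlikely. Choose a word $w$ that leads from every state of the automaton into a bottom strongly connected component, and then visits all states of that component. As $w\in\mathrm{Fac}$, the largest priority of some bottom component is accepting. Let $u$ lead from $q_0$ into that component. Every word that starts with $u$ and contains $w$ infinitely often is violating.

Keep one uniformly chosen successor of each state. For every $p_{\rm t}$ this gives a uniform random mapping, independent of the labels. Take $j$ initial states, with $j$ fixed. A.a.s. the first $|u|$ states of their orbits are all distinct, and each orbit ends in a cycle of length at least $\log n$. A.a.s. each of these cycles contains $w$. So a violating trace exists with probability at least $1-(1-\varrho(u))^j-o(1)$. Let $j\to\infty$. ∎

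*Corollary 3.* The formula for $d_{\rm B}$ restates Definition 2.

For $m>m^+_\varphi$, part 2 of A.2 gives $B\subseteq\Sigma^k$ with $|B|>(|\Sigma|/m)^k$ such that, for a suitable $u$, all words of $uB^\omega$ are violating. This set has Hausdorff dimension $\frac1k\log_{|\Sigma|}|B|$. Hence $d_{\rm H}\ge1-\log_{|\Sigma|}m^+_\varphi$.

Conversely, an accepting run eventually splits into accepting loops at one state. So every violating word has a suffix all of whose prefixes lie in $\mathrm{Fac}$. By (3), the violating words are covered by countably many sets of upper box dimension at most $1-\log_{|\Sigma|}m^+_\varphi$. ∎

### A.5 Proof of Theorem 3

We prove a more general statement, which is needed again in A.6.

**Lemma 5.** *Let $(B_\gamma)_{\gamma\in\Gamma}$ be a finite family of subsets of $\Sigma^k$, each with $\mu(B_\gamma)>1$. A.a.s., for every $\gamma_1\gamma_2\cdots\in\Gamma^\omega$, the structure $\mathbb K$ has a trace in $B_{\gamma_1}B_{\gamma_2}\cdots$.*

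*Proof.* Let $L=\lceil C\log\log n\rceil$ for a large constant $C$. For a state $x$ and a word $w\in\Gamma^L$, define the *test* $(x,w)$ as the following forward exploration, started with only $x$ touched.

First open the tree of $x$ to depth $k$, hoping for $z_0$ out-fresh ends of paths reading words of $B_{w_1}$. Here $z_0$ is a large constant. The offspring law is unbounded, so this succeeds with probability bounded away from $0$. Then apply Lemma 2 along $B_{w_2},\dots,B_{w_L}$, keeping at most $\lceil\log^2n\rceil$ states. All choices are made by a fixed rule.

Call $x$ *$w$-good* if the test ends with $\lceil\log^2n\rceil$ states. This has probability at least some $c_0>0$, uniformly in $w$. A test touches only polylogarithmically many states.

Suppose the test $(x,w)$ succeeds, and let $w'\in\Gamma^L$. Run the tests $(y,w')$ for its final states $y$, one after another. Interrupt a test if it finds a transition to a state other than $y$ that was touched by an earlier test. Until then, it sees only labels and successor sets that were still hidden. It is interrupted with probability $o(1)$. So each test succeeds with conditional probability at least $c_0/2$, and all of them fail with probability $\mathrm e^{-\Omega(\log^2n)}$.

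Take a union bound over $x,w,w'$. A.a.s., every $w$-good state has a path reading a word of $B_{w_1}\cdots B_{w_L}$ to a $w'$-good state, for all $w$ and $w'$. The same argument, applied to $\lceil\log^2n\rceil$ initial states, gives a $w$-good initial state for every $w$. Now cut $\gamma_1\gamma_2\cdots$ into pieces of length $L$ and concatenate the paths. ∎

To prove Theorem 3, we may assume by the coupling that the degree is a fixed $m>1/\varrho_{\min}$. Apply Lemma 5 with $\Gamma=\Sigma$ and $B_S=\{S\}$. A.a.s. $\mathbb K$ then has the same traces as the complete structure on $\Sigma$ with all states initial. The limit of a sentence is found by model checking that structure. ∎

### A.6 Proof of Proposition 1

We first need paths of prescribed lengths. A state counts as its own ancestor and descendant.

**Lemma 6.** *There are constants $C,C'$ such that a.a.s. the following hold. Put $h=\lceil C\log n\rceil$, and let $R$ be the set of states with at least $h$ ancestors.*

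1. *If $x$ has at least $h$ descendants and $y\in R$, there is a path from $x$ to $y$ of every length $t\ge C'\log n$.*
2. *For every $t\ge n$, the states reachable from $I$ in exactly $t$ steps are those of $R$.*

*Proof.* Fix $x$, $y$ and $t\in[C'\log n,\log^2n]$. Run a breadth-first search forwards from $x$ until it is exhausted or $h$ states have been opened. Each opening finds $m-o(1)$ new states on average. As in Lemma 2, there is a fixed $\delta>0$ such that, except with probability $\mathrm e^{-\Omega(h)}$, the search stops before $h$ openings or leaves at least $2\delta h$ states in its queue. The queue spans at most two levels. So it contains a set $X$ of $\lfloor\delta h\rfloor$ out-fresh states at a common distance, at most $h$, from $x$.

Search backwards from $y$ in the same way, now also examining pairs whose source is already touched. This gives a similar in-fresh set $Y$. Except with probability $O((h^2/n)^3)$, at most two states of $X$ stop being out-fresh during this search.

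Apply Lemma 3 with $B=\Sigma$ and empty $u,u'$. For large $C$, and $C'=C_0+2C+1$, we obtain a path of length $t$ with total failure probability $n^{-3+o(1)}$. A union bound proves part 1 for $t\le\log^2n$.

By Lemma 2, a.a.s. some initial state starts a simple path of length $2h$. Its middle state has $h$ ancestors and $h$ descendants. Concatenating paths through that state proves part 1 for all larger $t$. The initial state itself has $h$ descendants, so every state of $R$ is reachable from $I$ in exactly $t$ steps when $t\ge n$.

For the converse, consider the states that lie on a cycle and have fewer than $h$ ancestors. A backward search from such a state returns to it within $h$ openings, which has probability $O(h/n)$. So the expected total number of ancestors of such states is $O(h^2)$, and a.a.s. none of them is initial. A path of length $t\ge n$ from $I$ contains a cycle. That cycle therefore lies in $R$, and so does the end of the path. ∎

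From now on $1<m<1/\varrho_{\min}$.

**Blocks.** Write $0$ for a rarest label, $1$ for some other fixed label, and $*$ for an arbitrary label. Choose $g\ge2$ with $m^g\varrho_{\min}>1$. For a large integer $J$, put $k=g+3+gJ$ and
$$B_\gamma=1^g\,0\,\gamma\,0\,(*^{g-1}0)^J\quad(\gamma\in\{0,1\}),\qquad b=1^g0^{k-g}.$$
As $J\to\infty$, $\mu(B_\gamma)$ grows like $(m^g\varrho_{\min})^J$, while $\mu(b)$ decays like $(m\varrho_{\min})^{gJ}$. Fix $J$ with $\mu(B_0),\mu(B_1)>1$ and $\mu(b)\le\eta$. In a concatenation of these blocks, the factor $1^g$ occurs exactly at the block boundaries.

Define
$$N=\sup\{j:\text{some path starting in }R\text{ reads }b^j\}.$$
If a path starting in $R$ reads $b^j$ and visits the same state at two block boundaries, then $N=\infty$. In particular, a finite $N$ is at most $n$.

**Proof of part 1.** Start from $\lfloor n^\alpha\rfloor$ initial states, where $\alpha=(1-r)/2$. Use Lemma 2 to advance $h$ steps along $\Sigma$ without shrinking the set. The resulting states are out-fresh and lie in $R$. Now advance along $b$ repeatedly. Each block keeps at least a fraction $\mu(b)/2$ of the set, so a.a.s. its size exceeds $n^{\alpha/2}$ for $\Omega(\log n)$ blocks. Hence a.a.s. $N\ge c\log n$.

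If $N=\infty$ and Lemma 6 applies, some trace has the suffix $b^\omega$. Apply Corollary 1 to the $\omega$-regular, prefix independent property "no suffix equals $b^\omega$". Its set $\mathrm{Per}$ consists of the $k$ rotations of each $b^j$, so $\zeta(z)=1/(1-\varrho(b)z^k)$. The property has limit probability at least $1-\mu(b)\ge1-\eta$.

**A longest repetition can be revisited.** We claim that a.a.s., if $N<\infty$, every path from $R$ reading $b^N$ ends in a state with at least $h$ descendants.

Consider its last $j=\lfloor c\log n\rfloor$ blocks. They visit more than $j$ states, since the states at block boundaries are distinct. The factors of $b^\omega$ form a thin language. By Lemma 4, this part of the path a.a.s. has no closing step, so it is simple.

The expected number of simple paths reading $b^j$ is at most $n(\mu(b)+o(1))^j=n^{1-\Omega(1)}$. Given such a path, its last state is out-fresh. Every state has a successor. So if the last state has fewer than $h$ descendants, a forward search from it hits a touched state before it finds $h$ states. This has probability $O(\log^2n/n)$. The expected number of offending paths thus tends to $0$, proving the claim.

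**Encoding computations.** Let $\mathcal M$ have $e$ counters. Modify it so that after accepting, it clears its counters and restarts. We describe its runs by infinite sequences of bit vectors. One coordinate is a *clock track*, $e$ coordinates are *counter tracks*, and the others store a control state.

A *bar* is a maximal interval of ones on the clock track or on a counter track. Each clock bar is a *round*, whose control state is stored at its first position. We impose four conditions.

* **(C1)** There are infinitely many clock bars, and consecutive ones are separated by exactly two zeros.
* **(C2)** On each counter track, exactly one bar begins within each clock bar, and none begins elsewhere. The counter *tests zero* if its bar begins at the first position of the clock bar, and *tests full* if it begins at the last.
* **(C3)** Suppose the control state and tests of a round make $\mathcal M$ move to control state $q$ and add $\delta_i$ to counter $i$. Then the next round has control state $q$. On track $i$, the bars that begin in these two rounds are separated by $2+\delta_i$ zeros.
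* **(C4)** Infinitely many rounds have the accepting control state.

Suppose that from some point on all bars have length $N$. Read the value of counter $i$ as the offset between the start of its bar and the start of the clock bar. This value lies in $\{0,\dots,N-1\}$, the tests are correct, and (C3) changes it by $\delta_i$. So the late rounds follow $\mathcal M$ faithfully. Between two late acceptances there is a complete run from the initial configuration, and hence $\mathcal M$ accepts $N$.

Conversely, if $\mathcal M$ accepts $N$, there is a sequence satisfying (C1)–(C4) in which all bars have length $N$. Its first bar can start as late as we like.

**The sentence.** Fix an integer $\kappa$ with $(\kappa-1)kc\ge C'$. The sentence is
$$\Phi_{\mathcal M}=\exists\vec\pi\ \exists\vec\tau\ \forall\tau'.\ \psi,$$
with one trace in $\vec\pi$ for each coordinate, and $\kappa(e+1)$ traces in $\vec\tau$. Divide time into blocks of $k$ steps. The body $\psi$ states the following.

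* **(i)** Each trace of $\vec\pi$ lies in $(B_0\cup B_1)^\omega$, and the encoded sequence of bit vectors satisfies (C1)–(C4).
* **(ii)** For each bar, some trace of $\vec\tau$ reads $b$ in every block of that bar.
* **(iii)** There is no bar such that $\tau'$ reads $b$ in every block of the bar and in the following block.

To write this in LTL, let $\chi$ say that the next $k$ letters form a word of $B_0\cup B_1$. The formula $\chi\wedge\mathsf G(\chi\to\mathsf X^k\chi)$ defines $(B_0\cup B_1)^\omega$, and on such a trace $\chi$ marks exactly the block boundaries. With these marks, (i)–(iii) are first-order conditions over $(\mathbb N,<)$. Such conditions translate effectively into LTL [8]. The integers $g,J,\kappa$ do not depend on $\mathcal M$, so $\Phi_{\mathcal M}$ is computable from $\mathcal M$.

**Proof of part 2.** Assume the a.a.s. events above, including Lemma 5 for $B_0,B_1$.

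Suppose $\mathbb K\models\Phi_{\mathcal M}$, and take a bar that starts after time $n$. By Lemma 6, the states that paths from $I$ can occupy at its start are exactly those of $R$. So (ii) shows that the bar has length at most $N$. Every finite path extends to an infinite one, so (iii) shows that it has length at least $N$. Bars are finite, so $N<\infty$ and all late bars have length $N$. Hence $\mathcal M$ accepts $N$.

Conversely, let $N<\infty$ and let $\mathcal M$ accept $N$. Choose a sequence satisfying (C1)–(C4) whose bars all have length $N$ and start after time $n$. Lemma 5 provides traces $\vec\pi$ that encode it. Condition (iii) holds for every $\tau'$ by the definition of $N$.

For (ii), take a path reading $b^N$ from some $y\in R$ to some $x$. By the claim above, $x$ has at least $h$ descendants. Give each track $\kappa$ traces of $\vec\tau$, and assign its bars to them in rotation. Each trace reaches $y$ at the start of its first bar, by part 2 of Lemma 6, and follows the chosen path during that bar. At least $(\kappa-1)kN\ge C'\log n$ steps remain until its next bar. By part 1 of Lemma 6, it can return from $x$ to $y$ in exactly that time, and repeat. Hence $\mathbb K\models\Phi_{\mathcal M}$. ∎
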